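# Synchronization and the onset of chaos in the cardiac pacemaker model with delayed pulse-coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-identical integrate-and-fire oscillators with Akhmet's delayed, non-additive pulse-coupling. The number of oscillators is fixed and the pulse is sufficiently small. We find the critical spread $h$ of the natural periods at which chaos first becomes possible, for delays smaller than $h$. Below it, every motion becomes periodic in finite time, and almost every motion synchronizes up to a lag equal to the delay. Arbitrarily close above it, three oscillators can have a horseshoe, and sufficiently many oscillators can have an open set of arrhythmic motions that coexists with stable unison. For zero delay these motions lie on a chaotic attractor.

## 1. Introduction

In [1] C. Peskin described the cardiac pacemaker as a population of leaky integrate-and-fire cells. He conjectured that it comes to fire in unison, even if the cells are not quite identical. Mirollo and Strogatz [2] proved synchronization of identical cells from almost all initial states. Non-identical cells were studied by Bottani [3], by Senn and Urbanczik [4] in the non-leaky case, and by Chang and Juang [5]. Catsigeras and Guiraud [6] proved synchronization of excitatory populations that are large in relation to the pulse size. Delayed excitation can destroy synchrony [7] and create unstable attractors [8].

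Akhmet [9] proposed a coupling that acts instantly on cells near the threshold and with a delay on the others. He treated non-identical cells as a perturbation of an identical pair. The permissible perturbation is not quantified there, and it depends on the initial state. In Remark 3.1 of [9] he suggested that larger differences between the cells may produce chaos and fractals, relevant to arrhythmias, and he regarded this as compatible with the non-synchronizing states having measure zero. This leaves two questions. How different may the cells be? What replaces synchronization when they differ more?

We answer both for weak coupling. Let the cells satisfy approximately $x'=f(x)$, with $f>0$ and $f'<0$. Let $\varepsilon$ be the pulse and $\tau$ the delay, and put
$$h=\varepsilon\Big(\frac1{f(1)}-\frac1{f(0)}\Big).$$
Fix the number $n$ of cells and suppose $\tau/h$ is bounded away from $1$ from below. As $\varepsilon\to0$, the critical spread of the natural periods is $h$.

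- If the spread is at most $(1-\eta)h$, every motion becomes periodic. Almost every motion ends with all cells firing at one moment, or at two moments $\tau$ apart (Theorem 3.1).
- For every $n\ge3$ there are populations with spread below $(1+\eta)h$ that have a horseshoe. The dimension of the arrhythmic initial states can be made arbitrarily close to $n$ (Theorem 5.1).
- For small $\eta$ and $n\ge 250\eta^{-2}+2$, there are populations with spread below $(1+\eta)h$ that have an open set of arrhythmic initial states. If $\tau=0$, they have a chaotic attractor (Theorem 5.2).
- If $\tau=0$ and the leak is weak enough, three cells suffice for a chaotic attractor, at a larger spread (Theorem 5.3).

Thus the chaos anticipated in [9] exists, and it can attract a set of positive measure. In all these examples unison also attracts an open set. The mechanism is that a firing captures only the fast members of another group, so that fast cells migrate between slow groups forever.

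## 2. The ensemble of non-identical oscillators

Let $I$ be a compact interval with $[0,1]$ in its interior. Fix $G>0$ and $f\in C^2(I)$ with $f>0$, $f'<0$. Between events the cells satisfy
$$x_i'=f_i(x_i),\qquad \|f_i-f\|_{C^2(I)}\le G\varepsilon,\qquad i=0,\dots,n-1 .$$
The initial state lies in $[0,1)^n$, and no pulse is in transit.

A *firing moment* $t$ is a moment at which some $x_i\ge1$, whether by drift or because a pulse has just arrived. Such a cell is an *initiator*. At this moment all cells with $x_i\ge1-\varepsilon$ fire and are reset to $0$. Each remaining cell is raised by $\varepsilon$ at time $t+\tau$. As in [9], the pulse does not depend on how many cells fired.

Let $T_i=\int_0^1dx/f_i$ and $T=\int_0^1dx/f$. Label the cells so that $T_0$ is the least period, and put
$$d_i=\frac{T_i-T_0}{h},\qquad d=\max_i d_i,\qquad \sigma=\frac{\tau}{h},\qquad \kappa=\frac{f(0)}{f(0)-f(1)}>1 .$$
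Throughout we assume
$$0\le\sigma\le\bar\sigma<1,\qquad d\le\bar d<\kappa ,$$
and that $\varepsilon$ is sufficiently small. Constants in $O(\cdot)$ depend on $f,G,n,\bar\sigma,\bar d$ and on other numbers fixed before $\varepsilon$. They do not depend on the population or the motion.

The *phase* of cell $i$ is $\int_0^{x_i}dx/f_i$. It grows at unit speed between events. Define $Z$ by $Z\big(\int_0^x dy/f\big)=1/f(x)$. Then $Z\in C^2$, $Z'>0$, and
$$\varepsilon Z(0)=(\kappa-1)h,\qquad \varepsilon Z(T)=\kappa h .$$
A pulse changes the phase $\varphi$ of cell $i$ to $J_i(\varphi)$. If $\varphi$ is the phase of $x$, then $J_i'(\varphi)=f_i(x)/f_i(x+\varepsilon)$. Hence, on a fixed neighborhood of $[0,T]$,
$$J_i(\varphi)=\varphi+\varepsilon Z(\varphi)+O(\varepsilon^2)\quad\text{in }C^1 .\tag{1}$$
The phase of the level $1-\varepsilon$ is
$$A_i=T_i-\kappa h+O(\varepsilon^2),\qquad J_i(A_i)=T_i .$$

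Let $t_1<t_2<\dots$ be the firing moments, and call $s_k=t_{k+1}-t_k$ the *gaps*. Since $T_i-A_i>\tau$, induction gives $s_k\ge\tau$, so at most one pulse is in transit. If $s_k=\tau$, the gap $s_k$ and the firing $t_{k+1}$ are *locked*. Other firings are *free*. A *volley* is a maximal run of firings joined by locked gaps. For $\tau=0$ every firing is free.

Assign to a cell with initial phase $\varphi$ the fictitious reset moment $-\varphi$. Cells with the same last reset moment form a *cohort*.

Suppose that cell $i$ was last reset at $r$, and that $q\le n-1$ firing moments $t_l$ lie in $(r,t_k)$. Put $o_l=t_l-r$. Composing the maps (1), we find that its phase at $t_k$ equals $T_i+(t_k-r)-H_i(o)$, where $H_i$ is a $C^1$ function of the $q$ offsets and
$$H_i(o)=T_i-\varepsilon\sum_l Z(o_l)+O(\varepsilon^2),\qquad \frac{\partial H_i}{\partial o_l}=-\varepsilon Z'(o_l)+O(\varepsilon^2).\tag{2}$$

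**Lemma 2.1.** *Every cell whose last reset is not later than that of an initiator fires with it. Between consecutive resets a cell receives at most $n-1$ pulses, and the time between these resets is $T+O(\varepsilon)$.*

**Proof.** Suppose the first assertion holds before $t_k$. While a cell waits, each firing has an initiator from a strictly older cohort, and that initiator then becomes younger than the waiting cell. So there are at most $n-1$ such firings, and (2) applies at $t_k$.

Let $i$ be an initiator at $t_k$, and let $j$ have been reset no later than $i$. Cell $j$ has received every pulse that $i$ has received, at offsets that are no smaller. Since $Z$ increases, its phase is at least $T_i-O(\varepsilon^2)\ge T_0-O(\varepsilon^2)$. This exceeds $A_j=T_0+(d_j-\kappa)h+O(\varepsilon^2)$, so $j$ fires.

Finally, a cell fires at a phase between $A_i$ and $J_i(A_i+\tau)$. With (2), this gives the last assertion. ∎

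Consequently the number $K$ of cohorts never increases. In particular, unison persists, and it is reached from the open set $(1-\varepsilon,1)^n$.

We call a motion *arrhythmic* if the difference between the numbers of firings of some two cells is unbounded.

## 3. Synchronization below the critical spread

In this section $\bar d<1$. A *steady stretch* is a run of firings in which fixed sets $C_1,\dots,C_K$, partitioning the cells, fire in cyclic order, and in which the locking of $s_k$ depends only on $k\bmod K$. The ordered partition together with the locked residues is the *pattern* of the stretch. Let $W$ be the number of volleys per cycle. A *round* consists of $W$ consecutive complete volleys.

**Lemma 3.1.** *Apart from boundedly many firings, every motion consists of boundedly many steady stretches, the last of which is infinite. The bounds depend only on $n$. There are constants $s_*,c>0$ such that, within a steady stretch,*
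$$s_k\le s_*\quad\Longrightarrow\quad s_{k+K}\le\max\{\tau,\ s_k-ch\}.\tag{3}$$

**Proof.** The number $K$ drops at most $n-1$ times. Consider a maximal run of firings at which it does not drop, and discard the first $n$ of them. Call what remains a *stage*. We may assume $K\ge2$.

By Lemma 2.1, at each firing of a stage the initiators belong to the oldest cohort, this cohort fires completely, and no other cohort is emptied. So the cohorts just before $t_m$ were reset at $t_{m-K},\dots,t_{m-1}$, and $t_m-t_{m-K}=T+O(\varepsilon)$.

*Evolution of the gaps.* Choose an initiator at each firing, and let $\omega_m\ge0$ be the excess of its phase over its natural period. At a free firing $\omega_m=0$. Let $a,b$ be the chosen initiators at $t_m,t_{m+1}$, and put $k=m-K$. By (2),
$$T_a+\omega_m=t_m-t_k+\varepsilon\sum_{l=k+1}^{m-1}Z(t_l-t_k)+O(\varepsilon^2),$$
$$T_b+\omega_{m+1}=t_{m+1}-t_{k+1}+\varepsilon\sum_{l=k+2}^{m}Z(t_l-t_{k+1})+O(\varepsilon^2).$$
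Subtract these equations. The terms common to both sums differ by $O(\varepsilon s_k)$. The other two terms give $\varepsilon Z(t_m-t_{k+1})-\varepsilon Z(s_k)=h+O(\varepsilon s_k+\varepsilon^2)$. Hence
$$s_m=s_k-h+(T_b-T_a)+\omega_{m+1}-\omega_m+O(\varepsilon s_k+\varepsilon^2).\tag{4}$$
If $s_m$ is not locked, then $\omega_{m+1}=0$. Thus (3) holds throughout the stage, with $c=(1-\bar d)/2$ and a small constant $s_*<T/(2n)$.

Call a gap *short* if it is at most $s_*$, and *long* otherwise. Within a residue class modulo $K$, short gaps stay short and locked gaps stay locked. Any $K$ consecutive gaps include a long one. Applying this to the last $K$ gaps, or to arbitrarily late gaps if the stage is infinite, we find a class that is long throughout the stage. Stages with fewer than $K$ gaps may be discarded.

*Transfers.* Suppose a cell from the cohort reset at $t_{m-K+j}$, where $1\le j<K$, fires at $t_m$. Suppose also that $t_m$ is not among the last $n$ firings of the stage. By (2), all members of that cohort have phase $T+O(\varepsilon)$ at $t_m$, so they all fire within time $O(\varepsilon)$. The cohort is not emptied before $t_{m+j}$. Therefore $s_m,\dots,s_{m+j-1}$ are short.

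The residue of this cell's firing index thus moves back by $j$, crossing only classes that are short at that time. It never moves forward, and it cannot cross the permanently long class. So each cell makes at most $K-1$ such transfers in the stage.

Each class also becomes locked at most once. Cutting the stage at the transfers and at the changes of locking gives the required stretches. ∎

**Lemma 3.2.** *Every motion is periodic after a finite time, and each cell fires once per period. The gaps of the periodic motion are determined by its pattern.*

**Proof.** Let $t_k$ and $t_k'$ be the firing moments of two infinite steady stretches with the same pattern, indexed compatibly. Put $e_k=t_k'-t_k$. This difference is constant on each volley; denote its value on the $j$-th volley by $B_j$.

If the set $C$ fires freely at $t_k$, then
$$t_{k+K}-t_k=\min_{i\in C}H_i(t_{k+1}-t_k,\dots,t_{k+K-1}-t_k).$$
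The difference of two such minima is a convex combination of the differences $H_i(o')-H_i(o)$, $i\in C$. The mean value theorem and (2) give
$$B_{j+W}-B_j=\sum_{r=1}^{W-1}c_{j,r}\,(B_j-B_{j+r}),\tag{5}$$
where the $c_{j,r}$ lie between two positive multiples of $\varepsilon$.

Thus $B_j$ is a convex combination of $B_{j+1},\dots,B_{j+W}$, with all weights at least some $w\in(0,1)$ independent of $j$. We now use the classical contraction argument for stochastic matrices. Suppose $B_{j+1},\dots,B_{j+W}$ lie in an interval $Y$. Each of $B_j,\dots,B_{j-W+1}$ gives weight at least $w$ to $B_{j+1}$, so all of them lie in $wB_{j+1}+(1-w)Y$. Going back one round therefore multiplies the oscillation of $B$ by at most $1-w$.

The oscillation over any round is at most $2T+O(\varepsilon)$. Starting from arbitrarily late rounds, we conclude that $B$ is constant. So the two stretches have the same gaps. The choice $t_k'=t_{k+K}$ gives periodicity. ∎

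It remains to exclude final patterns with $W\ge2$ for almost all initial states. This needs care, because locked firings erase information and can turn unstable orbits into attractors [8].

The *itinerary* of a motion records, for every firing, the cells that fire, one initiator, and whether the firing is locked. For a fixed itinerary we have $t_k=t_{k-1}+\tau$ at a locked firing and $t_k=r+H_i(o)$ at a free one. These formulas define each $t_k$ as a $C^1$ function of the $n$ initial reset moments, near the given initial state. The functions agree with the true firing moments of all nearby motions that have this itinerary up to $t_k$. Their variations $\theta_k$ satisfy
$$\theta_k=\theta_{k-1}\quad\text{(locked)},\qquad \theta_k=\theta_*+\sum_{r<t_l<t_k}c_l(\theta_*-\theta_l)\quad\text{(free)}.\tag{6}$$
Here $\theta_*$ is the variation of the initiator's last reset moment $r$, and $0<c_l=O(\varepsilon)$.

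**Lemma 3.3.** *For small $\varepsilon$ and every motion, the variations of the $W$ volleys in a round of the final stretch can be prescribed arbitrarily by a variation of the initial state.*

**Proof.** Suppose this fails along a sequence of populations and motions with $\varepsilon\to0$. By Lemma 3.1 we may pass to a subsequence in which the number of stretches is constant and the length of each stretch either stays bounded or tends to infinity. Call stretches of the second kind, including the final one, *extended*. Trim them so that they consist of complete rounds.

For an extended stretch, let $E\subset\mathbb R^n$ be the space of vectors that are constant on the cells of each volley. The variations on a round form an element of $E$. Within the stretch, (6) takes the form (5), which can be solved both forward and backward. So if all of $E$ is attained on one round, it is attained on every round. We prove by induction over the extended stretches that all of $E$ is attained.

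Consider the *transition* to an extended stretch. It begins with the last round of the preceding extended stretch, or with the initial state if there is none. It ends with the first round of the new stretch. It contains boundedly many firings.

Suppose two cells take part in a common volley during the transition. Their subsequent resets are spaced by $T+O(\varepsilon)$, so they fire within time $O(\varepsilon)$ of each other in the first two rounds of the new stretch. By (3), any gap between these two firings becomes locked after boundedly many rounds. If $\tau=0$, such a gap cannot persist at all. The stretch has a fixed pattern and its length tends to infinity. Hence the two cells belong to the same volley of the new stretch.

Now take $v$ in the space $E$ of the new stretch. We have just shown that $v$ is constant on every volley of the transition. So $v$ can be prescribed at the beginning of the transition, either by the induction hypothesis or directly on the initial reset moments. By (6), applied boundedly many times,
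$$\theta_k=v_i+O(\varepsilon)|v|$$
for every cell $i$ that fires at a moment $t_k$ of the transition. The resulting linear map from $v$ to the variations on the first new round is a map $E\to E$ of the form $\mathrm{Id}+O(\varepsilon)$. It is onto for small $\varepsilon$. This completes the induction and gives a contradiction. ∎

**Theorem 3.1.** *Fix $f,G,n$ and $\bar\sigma,\bar d<1$. For all sufficiently small $\varepsilon$, every population with $\sigma\le\bar\sigma$ and $d\le\bar d$ has the following properties.*

1. *Up to time shifts there are finitely many periodic motions. Every motion coincides with one of them after a finite time, and each cell then fires once per period.*
2. *For all initial states outside a countable union of $C^1$ hypersurfaces, the cells eventually fire either in unison or in two groups separated by the time $\tau$.*
3. *If $\bar\sigma+\bar d<1$, or if $\tau=0$, only unison occurs in assertion 2.*

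**Proof.** There are finitely many patterns, so assertion 1 follows from Lemma 3.2.

Suppose the final pattern has $W\ge2$. For a late gap between two volleys, $t_{k+1}-t_k$ equals a constant determined by the pattern. By Lemma 3.3, this function has a nonzero differential at the initial state in question. There are countably many choices of the pattern, of $k$, and of the itinerary up to $t_{k+1}$. Hence all such initial states lie in countably many $C^1$ hypersurfaces.

Suppose $W=1$. The volley begins with a free firing $t_m$ and contains $r=K-1$ locked gaps. Summing (4) over them gives
$$\omega_{m+r}\ge(r-d)h-O(\varepsilon^2).$$
On the other hand, for the initiator $i$,
$$\omega_{m+r}\le J_i(A_i+\tau)-T_i=\sigma h+O(\varepsilon^2).$$
So $r\le d+\sigma+O(\varepsilon)$. This gives $r\le1$ in general, and $r=0$ when $\bar\sigma+\bar d<1$. For $\tau=0$ there are no locked gaps. ∎

## 4. The couple of cohorts

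From now on, all $d_i$ with $i\ge1$ lie in a fixed compact subset of $(1,\kappa)$. We consider states with two cohorts, $P\ni0$ and $Q$. In each cohort that occurs below, the least period is smaller than the others by at least a fixed multiple of $h$. By (2), the cell with this period, the *leader*, initiates the firings of its cohort. The leader of $P$ is $0$. Denote the leader of $Q$ by $b$.

Suppose cell $i$ has phase $s<A_i$ when the other cohort fires. Unless it is captured earlier, it reaches the threshold after the further time $\max\{\tau,L_i(s)\}$, where
$$L_i(s)=T_i+\tau-J_i(s+\tau)=T_i-s-\varepsilon Z(s)+O(\varepsilon^2).$$
Moreover, $L_i(s)>\tau$ if and only if $s<A_i-\tau$. The function $L_i$ is the counterpart, in phase variables, of the prototype map of [9].

The *lag* is the time from a firing of $P$ to the next firing of $Q$. Put $M_b=L_b\circ L_0$. By (1), in $C^1$ on a neighborhood of $[0,T]$,
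$$M_b(s)=s+hV_b(s)+O(\varepsilon^2),\qquad V_b(s)=d_b+\frac{Z(s)-Z(T-s)}{Z(T)-Z(0)} .\tag{7}$$
The function $V_b$ increases from $V_b(0)=d_b-1>0$ to $V_b(T)=d_b+1$. Set
$$\Lambda_b=\frac{d_b+1}{d_b-1}.$$

**Lemma 4.1.**

(a) *Let the lag be $s\ge\tau$, and let $M_b^p(s)=A_0+uh$ with $p\ge1$ and*
$$A_0+uh<\min\{T_0,\ M_b(A_0-\tau)\}.\tag{8}$$
*Then the cohorts fire alternately, without transfers, until $Q$ fires with the lag $A_0+uh$. Condition (8) holds if $u$ is below $\min\{\kappa,\ d_b+1-\sigma\}$ by a fixed amount.*

(b) *If $s=O(h)$ and $M_b^p(s)=T+O(h)$, then*
$$ph=\int_0^T\frac{dy}{V_b(y)}+O(\varepsilon),\qquad (M_b^p)'(s)=\Lambda_b+O(\varepsilon).$$

**Proof.** (a) The iterates of $s$ increase, and by (8) all earlier ones lie in $[\tau,A_0-\tau)$. At such a lag $y$, no cell of $P$ is captured, and $P$ fires after the time $L_0(y)>\tau$. Since $L_b(L_0(y))=M_b(y)>\tau$, we have $L_0(y)<A_b-\tau$. So no cell of $Q$ is captured either. Since $M_b(y)<T_0$, the cohort $Q$ fires next, with the lag $M_b(y)$. The last assertion follows from (7).

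(b) By (7), $\int_y^{M_b(y)}dz/V_b=h+O(\varepsilon^2)$, and
$$M_b'(y)=\frac{V_b(M_b(y))}{V_b(y)}\,\big(1+O(\varepsilon^2)\big).$$
Sum the first relation and multiply the second over the $O(1/\varepsilon)$ steps. ∎

A firing of $Q$ with lag $A_0+uh$, where $u\ge0$, is a *landing* with coordinate $u$. It captures exactly those cells $i\in P$ for which $u_i\le u$, where
$$u_i=\frac{A_i-A_0}{h}=d_i+O(\varepsilon),\qquad u_0=0 .$$
Suppose some cells of $P$ are not captured, and let $a$ be their leader. They form the new $Q$. The captured cells together with the old $Q$ form the new $P$. The new lag is
$$\ell_a(u)=\max\{\tau,\ L_a(A_0+uh)\},\qquad L_a(A_0+uh)=(d_a-u)h+O(\varepsilon^2).\tag{9}$$
Note that $\ell_a(u_a)=\tau$. If $\tau=0$, then $\ell_a(u)=L_a(A_0+uh)>0$ for $u<u_a$. At a landing, cell $0$ fires at two consecutive firing moments. In the motions constructed below some cell is never captured, so infinitely many landings make the motion arrhythmic.

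Define
$$F_{a,p}(u)=\frac{M_a^p(\ell_a(u))-A_0}{h}.$$
When its value is nonnegative and satisfies (8) with $b=a$, it is the coordinate of the next landing.

Suppose $F_{a,p}=O(1)$ at one point of a bounded interval. Then the same holds on the whole interval, because the starting lags differ by boundedly many steps of the increasing map $M_a$. By Lemma 4.1(b),
$$F_{a,p}'=-\Lambda_a+O(\varepsilon)\ \text{ where }\ell_a>\tau,\qquad F_{a,p}\text{ is constant where }\ell_a=\tau .\tag{10}$$

**Lemma 4.2.** *Let a partition $P,Q$ as above and a number $u>0$ satisfying (8) be given. There is a nonempty open set of initial states whose first landing occurs with this partition. On this set the landing coordinate is a $C^1$ submersion that takes the value $u$.*

**Proof.** Choose $p$ so that $s=M_b^{-p}(A_0+uh)=T/2+O(h)$. Start cell $0$ at $1-\varepsilon/4$, the other cells of $P$ at $1-\varepsilon/2$, and the cells of $Q$ at a common phase $\varphi$. First $P$ fires, with sole initiator $0$. Then $Q$ fires, with sole initiator $b$ and lag $L_b(\varphi+t_1)$. Choose $\varphi$ to make this lag equal to $s$.

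All inequalities involved are strict, so nearby initial states behave in the same way. The lag has a nonzero derivative with respect to the initial phase of $b$. Now apply Lemma 4.1(a). ∎

**Lemma 4.3.** *Let $f_0=f$ and $f_a=f-\mu$, where $\mu$ varies so that $d_a$ runs through a fixed nondegenerate interval $[\delta',\delta'']\subset(1,\kappa)$. Let $s=O(h)$ depend continuously on $\mu$, and let $y=T+O(h)$ be independent of $\mu$. For small $\varepsilon$ there are such a $\mu$ and an integer $p$ with $M_a^p(s)=y$.*

**Proof.** Let $p(\mu)$ be the least $p$ with $M_a^p(s)\ge y$. If equality never occurred, $p(\mu)$ would be locally constant, hence constant. But the integral in Lemma 4.1(b) is strictly decreasing in $d_a$. So $p(\mu)$ takes different values at the two endpoints when $\varepsilon$ is small. ∎

Here $\mu=O(\varepsilon)$, so these populations belong to the class of Section 2, with $G$ depending only on $f$.

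## 5. Above the critical spread: fractals and chaos

### 5.1. A horseshoe

**Theorem 5.1.** *Fix $n\ge3$, $\sigma\in[0,1)$, numbers $1<d_1\le d_2<d_3\le\dots\le d_{n-1}<\kappa$, and an integer $N\ge2$ with*
$$N+1<\frac{d_1-\sigma}{d_2-1}.$$
*For small $\varepsilon$, every population with these parameters has a Cantor set of arrhythmic motions on which the second return map of the landings is conjugate to the one-sided full shift on $N^2$ symbols. The set of arrhythmic initial states has Hausdorff dimension at least*
$$n-1+\frac{\log N}{\log\Lambda_1}-O(\varepsilon).$$

**Proof.** Choose $\rho>0$ with $d_1-\sigma-2\rho>(N+1)(d_2-1)$, and put $U=[\rho,\ d_1-\sigma-\rho]$. Start from $P=\{0,1,3,\dots,n-1\}$ and $Q=\{2\}$. A landing in $U$ captures only cell $0$. As long as the landings stay in $U$, this cell passes back and forth between $\{1,3,\dots,n-1\}$ and $\{2\}$, and the leader $a$ of the new $Q$ alternates between $1$ and $2$.

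By (9), $\ell_a>\tau$ on $U$. The image $\ell_a(U)$ is an interval of length $(|U|+O(\varepsilon))h$ at distance $O(h)$ from $0$.

The intervals $M_a^{-p}\big([A_0,M_a(A_0))\big)$, $p=0,1,\dots$, are adjacent. Those at distance $O(h)$ from $0$ have length $(d_a-1+O(\varepsilon))h$. Hence $N$ consecutive ones lie in $\ell_a(U)$. Each contains a preimage of $A_0+hU$, and every point of $U$ satisfies (8).

So for each $a\in\{1,2\}$ there are $N$ disjoint closed subintervals of $U$, each mapped diffeomorphically onto $U$ by the next-landing map. By (10), the derivatives have modulus $\Lambda_a+O(\varepsilon)>1$.

The points whose successive landings stay in these intervals form a Cantor set $\Gamma$, coded by $\{1,\dots,N\}^{\mathbb N}$. The symbols record the numbers of beats between landings. The second return map shifts the code by two places.

Give each cylinder of level $p$ the mass $N^{-p}$. Since $\Lambda_2\le\Lambda_1$, distinct cylinders of level $p$ are at least $c'(\Lambda_1+O(\varepsilon))^{-p}$ apart, for some $c'>0$. The mass distribution principle [10] gives
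$$\dim_H\Gamma\ge\frac{\log N}{\log(\Lambda_1+O(\varepsilon))}.$$

By Lemma 4.2, $\Gamma$ is covered by the ranges of finitely many submersions, each of which we may take to be a projection in local coordinates. One of these ranges meets $\Gamma$ in a set of the same dimension as $\Gamma$. Its preimage has dimension at least $n-1+\dim_H\Gamma$. ∎

**Remark 5.1.** Let $d_1=d_2\downarrow1$, and let the other $d_i$ also tend to $1$. We can take $N\sim(1-\sigma)/(d_1-1)$, while $\Lambda_1\sim2/(d_1-1)$. The lower bound then tends to $n$, provided $\varepsilon\to0$ fast enough. Below the critical spread there are no arrhythmic motions at all, and the exceptional set in Theorem 3.1 has dimension at most $n-1$.

### 5.2. Arrhythmia on an open set

We say that a population has a *chaotic attractor* if there is a compact interval $Y$ of states with two properties.

- Motions from $Y$ return to $Y$. The return map $R$ has finitely many monotone branches, each $C^2$ up to its endpoints, and $\inf|R'|>1$.
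- Motions from a nonempty open set of initial states reach $Y$, at a point given by a $C^1$ submersion.

By the theorem of Lasota and Yorke [11], such a map $R$ has an absolutely continuous invariant probability measure. Its Lyapunov exponent is positive and all its periodic orbits are repelling. Its eventually periodic points form a countable set, so almost every motion from the open set is not eventually periodic.

**Theorem 5.2.** *Fix $f$, $\sigma\in[0,1)$, $0<\eta<\min\{1-\sigma,\ \kappa-1\}$ and $n\ge250\eta^{-2}+2$. For every sufficiently small $\varepsilon$ there are constants $\mu_i$ such that the population $f_i=f-\mu_i$ has $d<1+\eta$ and a nonempty open set of arrhythmic initial states. If $\tau=0$, it has a chaotic attractor on which all motions are arrhythmic. These properties persist under sufficiently small $C^2$ changes of the $f_i$.*

**Proof.** We use a ladder of cells with closely spaced periods. Whatever the landing coordinate, the first cell left behind is then one that was almost captured. This removes the expansion accumulated since the previous use of the ladder.

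Put $N=n-2$ and $\rho=\eta/(4N)$, and denote the last cell by $B=N+1$. Let
$$Y=[1+0.5\eta,\ 1+0.7\eta],\qquad v=1+0.6\eta,\qquad v'=1+0.8\eta .$$
Take $\mu_0=0$. By Lemma 4.3 we can choose the other $\mu_i$, and integers $p_i$, so that
$$|d_j-(1+0.5\eta+j\rho)|\le\rho/4,\qquad M_j^{p_j}(\tau)=A_0+v'h\qquad(1\le j\le N),$$
$$|d_B-(1+0.9\eta)|\le\rho/4,\qquad F_{B,p_B}(v')=v .$$
Since $\ell_j(u_j)=\tau$, we have $F_{j,p_j}(u_j)=v'$. All the numbers $\Lambda_i$ lie strictly between $3$ and $5/\eta$.

Consider a landing at $u\in Y$ with $P=\{0,\dots,N\}$ and $Q=\{B\}$. Let $j$ be the first index with $u_j>u$. It exists because $u_N>1+0.7\eta$, and it satisfies $u_j-u\le2\rho$. After the landing,
$$P=\{0,\dots,j-1,B\},\qquad Q=\{j,\dots,N\}.$$
By (10), the number $u'=F_{j,p_j}(u)$ satisfies
$$|u'-v'|\le\frac5\eta\cdot2\rho=\frac{5}{2N}<\frac{\eta}{20}.$$
Condition (8) holds, because $u'<1+0.85\eta$, while both $\kappa$ and $d_j+1-\sigma$ exceed $1+\eta$. So $u'$ is the next landing coordinate.

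We have $u_{j-1}\le u<u'<u_B$. This landing therefore captures the cells $0,\dots,j-1$ and leaves $B$ behind, which restores the partition $P=\{0,\dots,N\}$, $Q=\{B\}$. The following landing coordinate is $R(u)=F_{B,p_B}(u')$, where (8) holds for the same reason, and
$$|R(u)-v|\le\Big(\frac5\eta\Big)^2\cdot2\rho=\frac{25}{2N\eta}\le\frac{\eta}{20}.$$
Thus $R$ maps $Y$ into its interior. Every motion that reaches $Y$ has infinitely many landings and never captures $B$, so it is arrhythmic. Lemma 4.2 supplies the open set of initial states.

If $\tau=0$, the constant part in (10) does not occur. On each interval $Y\cap[u_{j-1},u_j)$, the map $R=F_{B,p_B}\circ F_{j,p_j}$ is $C^2$ up to the endpoints, and $R'=\Lambda_j\Lambda_B+O(\varepsilon)>2$. This gives the chaotic attractor.

For fixed $\varepsilon$, trapping and expansion rest on strict inequalities for finitely many iterates, and the points $u_j$ depend continuously on the $f_i$. So both properties persist. ∎

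### 5.3. A chaotic attractor for three cells

**Theorem 5.3.** *Let $\tau=0$ and $\kappa>7$. For every sufficiently small $\varepsilon$ there is a population $f_i=f-\mu_i$ of three cells, with $d<\kappa$, that has a chaotic attractor on which all motions are arrhythmic. The attractor persists under sufficiently small $C^2$ changes of the $f_i$.*

**Proof.** Fix $\delta\in(5,\kappa-2)$. For small $\beta>0$ the number
$$\lambda=\frac{\delta+1}{\delta-1}\cdot\frac{\delta+3-\beta}{\delta+1-\beta}$$
is close to $(\delta+3)/(\delta-1)$, so $1<\lambda<2$. Fix such a $\beta$, and then fix $\nu>0$ much smaller than $\beta$. Take $\mu_0=0$. By Lemma 4.3, choose $\mu_1,\mu_2$ and integers $p,q$ so that
$$|d_1-\delta|\le\nu,\qquad |d_2-(\delta+2-\beta)|\le\nu,\qquad F_{2,p}(0)=1,\qquad F_{1,q}(1)=-\lambda\beta/2 .$$

Let $P=\{0,2\}$ and $Q=\{1\}$. Suppose $Q$ fires with the lag $A_0+yh$, where $y\in Y=[-\beta,\beta]$.

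If $y\ge0$, this is a landing that captures only cell $0$. By (9), the new lag is $(d_2-y)h+O(\varepsilon^2)$.

If $y<0$, the landing occurs one beat later, at $u=y+d_1+1+O(\varepsilon)$. Since $u<u_2$, again only cell $0$ is captured. The new lag is $(d_2-d_1-1-y)h+O(\varepsilon^2)$. One more beat increases it by $(d_2-1)h+O(\varepsilon^2)$.

In both cases we obtain $P=\{0,1\}$, $Q=\{2\}$ and the lag $\big(d_2-w+O(\nu+\varepsilon)\big)h$, where
$$w=y\quad\text{for }y\ge0,\qquad w=y+\beta\quad\text{for }y<0 .$$
The derivative of this lag with respect to $y$ is $-(1+O(\varepsilon))h$.

After $p$ further beats there is a landing at $u'=1-\Lambda_2w+O(\nu+\varepsilon)$, which lies in $(0,2)$ for small $\beta$. It captures only cell $0$ and restores the original partition. After $q$ more beats the lag is $A_0+R(y)h$, where
$$R(y)=\lambda(y-\beta/2)+O(\nu+\varepsilon)\quad(y\ge0),\qquad R(y)=\lambda(y+\beta/2)+O(\nu+\varepsilon)\quad(y<0).$$
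Condition (8) holds in both passages. On both branches $R'=\lambda+O(\nu+\varepsilon)>1$.

Since $\lambda\beta/2<\beta$, the map $R$ sends $Y$ into its interior when $\nu$ and $\varepsilon$ are small. It is an expanding map of Lorenz type. Cells $1$ and $2$ are never captured, so the motions are arrhythmic. Lemma 4.2 with $u=\beta/2$ supplies the open set of initial states. Persistence follows as in Theorem 5.2. ∎

**Remark 5.2.** For $\tau>0$, Theorem 5.2 gives persistent arrhythmia on an open set, but we do not claim that it is chaotic. The return map then has constant pieces, by (10). The horseshoe of Theorem 5.1 is present for every $\sigma\in[0,1)$.

## 6. The Peskin model

Let $x_i'=S_i-\gamma x_i$, with $S=\max S_i>\gamma>0$ fixed, and put $\Delta S=\max S_i-\min S_i=O(\varepsilon)$. Then
$$\kappa=\frac S\gamma,\qquad h=\frac{\gamma\varepsilon}{S(S-\gamma)},\qquad d=\frac{\Delta S}{\gamma\varepsilon}+O(\varepsilon).$$
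To leading order in $\varepsilon$, for fixed $n$ and $\tau<h$, our results read as follows.

| Spread of the currents | Behavior |
|---|---|
| $\Delta S<\gamma\varepsilon-S(S-\gamma)\tau$ | Almost every motion reaches unison. |
| $\Delta S<\gamma\varepsilon$ | Every motion becomes periodic, and almost every motion synchronizes up to the lag $\tau$. |
| $\gamma\varepsilon<\Delta S<S\varepsilon$ | Unison still attracts an open set. Arbitrarily near the lower end, suitable populations also have horseshoes or open sets of arrhythmic motions. |

The heterogeneity compatible with unison is thus set by the current $S$. The heterogeneity under which synchronization is guaranteed is set by the leak $\gamma$, and is smaller by the factor $S/\gamma$. Theorem 5.3 applies when $S>7\gamma$.

## 7. Conclusion

For weak non-additive coupling and delays below $h$, the critical spread of the natural periods is $h=\varepsilon\big(1/f(1)-1/f(0)\big)$. This is, to leading order, the difference between the phase advances that one pulse produces at the end and at the beginning of the cycle. Below this value, Peskin's prediction for non-identical cells holds almost surely, up to a lag equal to the delay. Just above it, the fractals and chaos suggested in [9] occur, and the non-synchronizing states can have positive measure.

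The critical value does not depend on the number of cells, but the required smallness of $\varepsilon$ does. Populations that are large compared with $1/\varepsilon$, longer delays and additive pulses are not covered.
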